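# The Optimal Regret of Structured Bandits with a Changing Hidden Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a $K$-armed bandit whose mean rewards are known functions of a hidden parameter that may change $S-1$ times in $T$ rounds. For every choice of reward functions, we show that the minimax dynamic regret is $S\,\Phi(T/S)$, up to a logarithmic factor when $K$ is fixed. Here $\Phi$ is a one-round ratio of regret to variance, equivalent to the decision-estimation coefficient. This coefficient is not a lower bound for stationary problems, but we prove that a single change of parameter makes it one. For finite parameter sets, the regret is of order $S\log(T/S)$ if no sub-optimal arm is ever competitive, and about $\sqrt{ST}$ otherwise. For infinite sets every intermediate exponent occurs. At these intermediate rates, unlike in classical bandits, not knowing $S$ can cost a polynomial factor.

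## 1 Introduction

In a multi-armed bandit [1], a player repeatedly pulls one of $K$ arms and tries to collect as much reward as the best arm would give. In the structured version [2, 3], the mean reward of arm $k$ is a known function $\mu_k(\theta)$ of a hidden parameter $\theta$.

Gupta, Joshi and Yağan [3] showed that rewards from the optimal arm can then rule out other arms, which they call *implicit* exploration. Their algorithm pulls only the remaining, *competitive*, sub-optimal arms logarithmically often. When $\theta$ is fixed, the saving is at most logarithmic, since algorithms that ignore the structure already have regret $O(\log T)$.

In the applications that motivate the model, however, $\theta$ is a market size or the cause of a system failure, and it changes over time. A player who ignores the structure must keep re-testing bad arms, and pays about $\sqrt{ST}$ over $S$ stationary segments [4, 5]. Implicit exploration can now save a polynomial factor. We determine how much it saves, with no assumption on the reward functions beyond boundedness.

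**Main Contributions.**

1) We characterize the minimax dynamic regret of every structure by one function $\Phi$. Against adaptive environments, our bounds differ by a factor of order $\log T$ plus the metric entropy of the structure, whatever the number of arms.

2) We prove that the same characterization holds when the changes are fixed in advance, up to a factor depending only on $K$.

3) We extend the adaptive characterization to finite model classes with arbitrary feedback, including episodic reinforcement learning and partial monitoring.

4) We classify the rates. For finite parameter sets, the competitive arms of [3] separate logarithmic from square-root regret. Every semialgebraic structure has rate $S^{1-\alpha}T^{\alpha}$ for a rational $\alpha\in[0,1/2]$, and all such exponents occur.

5) For each $\alpha\in(0,1/2)$, we give a two-armed structure whose optimal rate cannot be attained without knowing $S$.

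The upper bounds combine known tools. The lower bounds are the main new step.

## 2 Problem Formulation

### 2.1 System Model

There are $K\ge2$ arms and known functions $\mu_k:\Theta\to[0,1]$. The set $\Theta$ is arbitrary, and we identify a parameter with its vector of means. In round $t$ the environment selects $\theta_t$. The player pulls arm $k_t$ without seeing $\theta_t$ and observes
$$R_t=\mu_{k_t}(\theta_t)+\xi_t .$$
The $\xi_t$ are independent $\mathcal N(0,1)$ variables. The upper bounds need only conditionally 1-sub-Gaussian noise.

With $\Delta_k(\theta)=\max_j\mu_j(\theta)-\mu_k(\theta)$, the dynamic regret is
$$\mathrm{Reg}(T)=\sum_{t=1}^T\Delta_{k_t}(\theta_t).$$

The sequence $(\theta_t)$ consists of at most $S$ constant segments, where $2\le S\le T$. An *oblivious* environment fixes it in advance. An *adaptive* environment may choose $\theta_t$ at random, using the arms and rewards of earlier rounds. We denote the minimax expected regrets by
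$$\mathcal R^{\rm ob}(T,S)\le\mathcal R^{\rm ad}(T,S).$$
Throughout, $c$ denotes a positive universal constant.

### 2.2 Connections with Previously Studied Bandit Models

**Finite-armed structured bandits [2, 3].** These works, and the asymptotic theory in [6, 7], concern a fixed parameter. Section 6 shows that even uniformly bounded stationary regret is compatible with polynomial regret after one change.

**Switching bandits [4, 5, 8].** Without structure, the optimal rate is $\sqrt{KST}$ up to logarithms. It is attainable without knowing $S$ against oblivious environments [8], though not against adaptive ones [9]. The idea of hiding a change in an under-explored window appears in [5], and our oblivious lower bound starts from it.

**Latent bandits and black-box reductions [10, 11].** Hong et al. [10] give algorithms for a changing latent state from a finite set. Wei and Luo [11] convert optimistic stationary algorithms into non-stationary ones, at rates no faster than $\sqrt{ST}$. We know of no earlier characterization below $\sqrt{ST}$, which is where structure affects the exponent when $K$ is fixed.

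**Decision-estimation coefficient [12].** Foster, Kakade, Qian and Rakhlin bound stationary regret above by this coefficient (the DEC), and below by a *localized* version of it. A constrained version [13] narrows the gap for rates of order $\sqrt T$ and above. The DEC of the convex hull governs adversarial problems with a fixed comparator [14]. We show that the original coefficient, with no localization, constraint or convex hull, governs switching problems. Related Bayesian upper bounds use the information ratio [15, 16].

### 2.3 Intuition for the Optimal Rate

Take two parameters with means $(1/2,\,0)$ and $(1/2+u,\,1)$, where $0\le u\le1/4$. Under the first, the player pulls Arm 1 and must watch for a change.

If $u=0$, Arm 1 reveals nothing. Pulling Arm 2 with frequency $p$ costs about $pT$, and each change is missed for about $1/p$ rounds. The total $pT+S/p$ is at best of order $\sqrt{ST}$. If $u>0$, Arm 1 itself reveals the change in about $u^{-2}$ rounds, up to a logarithm.

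In a general structure, many such trade-offs coexist at different scales. To capture them, suppose that the player's belief about $\theta$ is $\nu$. Arm $k$ needs about $1/\mathrm{Var}_\nu(\mu_k)$ pulls to reveal anything, while an average segment lasts $T/S$ rounds. We charge the arm its mean gap for the shorter of these two durations.

## 3 Proposed Algorithm: E2D-FS

### 3.1 The Cost of a Change

For a finitely supported distribution $\nu$ on $\Theta$, write
$$\bar\Delta_k(\nu)=\mathbb E_\nu[\Delta_k(\theta)],\qquad V_k(\nu)=\mathrm{Var}_\nu(\mu_k(\theta)).$$

**Definition 1 (Cost of a change).** *For $n>0$,*
$$\Phi(n)=\sup_\nu\ \min_k\ \frac{\bar\Delta_k(\nu)}{1/n+V_k(\nu)}.\tag{1}$$

The function $\Phi$ is nondecreasing, and $\Phi(n)/n$ is nonincreasing. In the language of [12], $\Phi(n)$ is the least $\gamma$ for which the DEC, in its dual form $\sup_\nu\min_k(\bar\Delta_k-\gamma V_k)$, is at most $\gamma/n$.

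To obtain guarantees that depend on the parameters actually visited, we also allow a running cost $b(\theta)$.

**Definition 2 (Feasible pair).** *A measurable $b:\Theta\to[0,\infty)$ and a number $\gamma\ge0$ form a feasible pair if, for every $\nu$, some arm $k$ satisfies*
$$\bar\Delta_k(\nu)\le\mathbb E_\nu[b]+\gamma V_k(\nu).$$

In particular, $(\Phi(n)/n,\Phi(n))$ is feasible.

**Lemma 1.** *If $(b,\gamma)$ is feasible, then for every $y\in\mathbb R^K$ there is a distribution $p$ on the arms such that*
$$\sum_kp_k\Delta_k(\theta)\le b(\theta)+\gamma\sum_kp_k(\mu_k(\theta)-y_k)^2\quad\text{for all }\theta\in\Theta.\tag{2}$$

### 3.2 Components of the Algorithm

The algorithm combines the Estimation-to-Decisions rule of [12] with the fixed-share forecaster of [17].

Given $n\ge1$, let $G\subset[0,1]^K$ be a smallest set that approximates every mean vector within $n^{-1/2}$ in the maximum norm. Put
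$$H(n)=\log\big((n+1)|G|\big).$$

**Algorithm 1: E2D-FS**

*Input:* a feasible pair $(b,\gamma)$ and a scale $n$.

*Initialize:* $w_1$ uniform on $G$, and $\rho=1/(n+1)$.

In each round $t$:

1. **Predict** $y_t=\sum_{g\in G}w_t(g)\,g$.
2. **Pull** $k_t\sim p_t$, where $p_t$ is the least-norm solution of (2) for $y=y_t$.
3. **Update** $\tilde w(g)\propto w_t(g)\exp\big(-(R_t-g_{k_t})^2/4\big)$, and set $w_{t+1}=(1-\rho)\tilde w+\rho/|G|$.

Step 2 ensures that any parameter under which the player loses more than its running cost also produces prediction error. Step 3 keeps the total prediction error small.

## 4 Regret Analysis and Bounds

We state the results here and prove them in the supplementary material.

**Theorem 1 (Regret upper bound).** *Against any adaptive environment with at most $S$ segments, E2D-FS satisfies*
$$\mathbb E[\mathrm{Reg}(T)]\le\mathbb E\sum_{t=1}^Tb(\theta_t)+\gamma\big(9SH(n)+12T/n\big).$$

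**Theorem 2 (Lower bound, adaptive environments).** *For every structure,*
$$\mathcal R^{\rm ad}(T,S)\ge c\,S\,\Phi(T/S).$$

The environment in the proof keeps the player's belief from falling far below $\nu$. Whenever the data make a parameter less likely, the environment changes to that parameter with just enough probability to restore it. The total probability needed is controlled by the information collected. One change therefore sustains the belief until the player has paid a constant fraction of $\Phi$.

An oblivious environment cannot react in this way, and the player may exploit that by exploring in bursts at random times. The next result shows that this gains only a factor depending on $K$.

**Theorem 3 (Lower bound, oblivious environments).** *For every structure,*
$$\mathcal R^{\rm ob}(T,S)\ge cK^{-7}S\,\Phi(T/S).$$

Applying Theorem 1 with $n=T/S$ and $(b,\gamma)=(\Phi(n)/n,\Phi(n))$ gives regret at most $(9H(n)+13)S\Phi(n)$. Since $H(n)\ge\log2$, we obtain our main result.

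**Theorem 4 (Minimax regret).** *For every structure and all $2\le S\le T$, with $n=T/S$,*
$$c\,S\Phi(n)\le\mathcal R^{\rm ad}(T,S)\le28H(n)\,S\Phi(n),$$
$$cK^{-7}S\Phi(n)\le\mathcal R^{\rm ob}(T,S)\le28H(n)\,S\Phi(n).$$

**Size of the gap.** We always have $H(n)\le(K+1)\log(n+1)$. If $\Theta\subset[0,1]^d$ and each $\mu_k$ is $L$-Lipschitz in the maximum norm, then $H(n)\le(d+1)\log((L+1)(n+1))$. In that case the adaptive characterization does not deteriorate as the number of arms grows.

**Corollary 1 (Regret exponent).** *Every structure has $\Phi(n)\le\frac12\sqrt{Kn}$. Suppose that the set of mean vectors is semialgebraic and that no arm is optimal at every parameter. Then $\Phi(n)\asymp n^\alpha$ for a rational $\alpha\in[0,1/2]$. Both minimax regrets therefore have order $S^{1-\alpha}T^\alpha$, up to a factor $\log(1+T/S)$.*

**Remark 1 (The extra factors).** The factor $H$ cannot be deleted, by Proposition 1 below. Some polynomial dependence on $K$ is also needed in Theorem 3. Appendix C gives a structure with $\Phi(K)\ge1/2$ and $\mathcal R^{\rm ob}(2K,2)=O((\log K)/K)$.

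## 5 A Variant for General Feedback

Suppose now that pulling arm $k$ under $\theta$ produces an observation with an arbitrary known law $P_k^\theta$. The regret $\Delta_k(\theta)\in[0,1]$ need not be observable. An arm may, for example, be a policy in an episodic Markov decision process.

Let
$$D(P,Q)=1-\int\sqrt{dP\,dQ}$$
be the squared Hellinger distance. Define $\Phi_D$ by (1), with $V_k(\nu)$ replaced by $\inf_Q\mathbb E_\nu D(P_k^\theta,Q)$.

**Theorem 5 (General feedback).** *For every such problem with finitely many arms and parameters, and $n=T/S$,*
$$c\,S\Phi_D(n)\le\mathcal R^{\rm ad}(T,S)\le3\log\big((n+1)|\Theta|\big)\,S\Phi_D(n).$$
*The lower bound also holds for infinite $\Theta$.*

No bound on likelihood ratios is required.

## 6 Examples

**Finite parameter sets.** Let $\Theta$ be finite. Assume that each $\theta$ has a unique optimal arm $k^*(\theta)$, and that this arm is not the same for all $\theta$.

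Following [3], call an arm *competitive at $\theta$* if it is optimal at some $\theta'$ with $\mu_{k^*(\theta)}(\theta')=\mu_{k^*(\theta)}(\theta)$. Let $C(\theta)\ge1$ count these arms. Let $\delta$ be the smallest nonzero value of $|\mu_k(\theta)-\mu_k(\theta')|$.

**Proposition 1.** *For each $\eta\in(0,1/K]$, E2D-FS with suitable inputs satisfies*
$$\mathbb E[\mathrm{Reg}(T)]\le2\eta\,\mathbb E\sum_{t=1}^T\big(C(\theta_t)-1\big)+O\!\left(\frac{KS\log(T|\Theta|)}{\eta\delta^2}\right).$$
*If $C\equiv1$, both minimax regrets have order $S\log(1+T/S)$. Otherwise both have order $\sqrt{ST}$, up to a logarithmic factor.*

The player thus pays a running cost only while the current parameter has competitive sub-optimal arms.

**Invertible reward functions.** For $r>1$, take $\Theta=[-1/4,1/4]$ and
$$\mu_2(\theta)=\tfrac12+\theta,\qquad\mu_1(\theta)=\mu_2(\theta)+\begin{cases}\theta^r,&\theta\ge0,\\ \theta,&\theta<0.\end{cases}\tag{3}$$
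Each arm identifies $\theta$, so no sub-optimal arm is ever competitive.

**Proposition 2.** *For (3), $\Phi(n)\asymp n^\alpha$ with $\alpha=1/(r+1)$. If $r>2$, the stationary minimax regret is nevertheless bounded uniformly in $T$.*

**Unknown number of changes.** In the case $C\equiv1$ of Proposition 1, taking $\eta=1/K$ gives regret $O(S\log T)$ without knowledge of $S$. In classical bandits, such knowledge is also unnecessary [8]. Between these two extremes it can be essential.

**Theorem 6 (Adaptation is impossible).** *For (3), let*
$$\kappa=\frac{r-1}{2(r+1)(r+2)}.$$
*There is $c_r>0$ such that the following holds for all large $T$. For every player there are an $S\ge2$ and a fixed sequence with at most $S$ segments on which*
$$\mathbb E[\mathrm{Reg}(T)]\ge c_rT^\kappa\cdot S^{1-\alpha}T^\alpha.$$

## 7 Concluding Remarks

When the hidden parameter changes, implicit exploration can reduce regret by a polynomial factor, and the function $\Phi$ measures this reduction for every finite-armed structure. The same result shows that the unlocalized DEC describes decision making under changes, even though it can overstate the difficulty of a stationary problem.

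Our bounds leave the factor $H$, and we have not optimized the power of $K$. The algorithm can be computationally expensive. It remains open to characterize gradual drift, and to find the best guarantees for each structure when $S$ is unknown.

# SUPPLEMENTARY MATERIAL

## A Lower Bounds

### A.1 Adaptive environments

We work with the general feedback of Section 5.

**Lemma 2 (One adaptive change).** *Let $n\ge1$ be an integer and let $\nu$ be finitely supported. Suppose that laws $Q_k$ and numbers $v_k$ satisfy*
$$\mathbb E_\nu D(P_k^\theta,Q_k)\le v_k,\qquad\bar\Delta_k(\nu)\ge\gamma(1/n+v_k)\quad\text{for all }k.$$
*Then some adaptive environment with at most one change forces $\mathbb E[\mathrm{Reg}(n)]\ge\gamma/12800$ for every player.*

*Proof.* Let $\ell_t(\theta)$ be the density, with respect to $Q_{k_t}$, of the absolutely continuous part of $P_{k_t}^\theta$, evaluated at observation $t$. For each $\theta$, define $W_1=J_1=1$ and
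$$J_{t+1}=(1-W_t\ell_t)_+,\qquad W_{t+1}=\min\{4,\max\{1,W_t\ell_t\}\}.$$
This is a capped version of Page's change-detection statistic [18], here computed by the environment. By induction,
$$1\le W_t\le\sum_{s\le t}J_s\prod_{u=s}^{t-1}\ell_u.\tag{4}$$
Also put
$$L_t=\prod_{u<t}\ell_u,\qquad M_t=\mathbb E_\nu L_t,\qquad A_t=\sum_{s\le t}\mathbb E_\nu J_s.$$
The quantities $W_t,J_t,L_t,M_t,A_t$ are all determined before round $t$.

**The environment.** Draw $\theta^0\sim\nu$ and an independent $U$ uniform on $(0,8]$. Use $\theta^0$ before the first round $\sigma$ with $A_\sigma\ge U$. From round $\sigma$ onward, use a parameter $\theta$ drawn with probability proportional to $\nu(\theta)J_\sigma(\theta)$.

Let $\mathbb Q$ be the law of the history when the same player receives observations from $Q_{k_t}$. Along any history with $A_s\le8$, the environment's randomization selects time $s$ and parameter $\theta$ with probability $\nu(\theta)J_s(\theta)/8$. The observations before round $s$ contribute the likelihood ratio $M_s$. Dropping singular parts, we obtain
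$$\mathbb E[\mathrm{Reg}(n)]\ge\frac18\,\mathbb E_{\mathbb Q}\sum_{s\le t\le n}\mathbf 1\{A_s\le8\}\,M_s\,\mathbb E_\nu\Big[\Delta_{k_t}(\theta)\,J_s\prod_{u=s}^{t-1}\ell_u\Big].\tag{5}$$

Let $\tau\le n$ be the first round with $\sum_{t\le\tau}(1/n+v_{k_t})\ge1/100$. Define
$$\mathcal E=\Big\{A_\tau\le8,\ \min_{s\le\tau}M_s\ge1/8\Big\}.$$
All terms in (5) are nonnegative. Restricting to $\mathcal E$ and $t\le\tau$, and using (4), gives
$$\mathbb E[\mathrm{Reg}(n)]\ge\frac1{64}\,\mathbb E_{\mathbb Q}\Big[\mathbf 1_{\mathcal E}\sum_{t\le\tau}\bar\Delta_{k_t}(\nu)\Big]\ge\frac{\gamma}{6400}\,\mathbb Q(\mathcal E).$$
It remains to show that $\mathbb Q(\mathcal E)\ge1/2$.

Write $D_t(\theta)=D(P_{k_t}^\theta,Q_{k_t})$. On every history,
$$\mathbb E_\nu\sum_{t<\tau}D_t<1/100.$$
Under $\mathbb Q$, given the past and $k_t$, we have $\mathbb E\ell_t\le1$ and $\mathbb E\sqrt{\ell_t}=1-D_t$. Hence, for $z,w\ge0$,
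$$\mathbb E(z-\sqrt{w\ell_t})^2\le(z-\sqrt w)^2+2z\sqrt w\,D_t.\tag{6}$$
The event $\{t<\tau\}$ is determined before observation $t$, so (6) may be summed over $t<\tau$.

**Controlling $M_s$.** Let $\zeta(\theta)$ be the first $t$ with $|1-\sqrt{L_t}|>1/2$. Summing (6) with $z=1$ and $w=L_t$ over $t<\min(\zeta,\tau)$ gives
$$\tfrac14\,\mathbb Q(\zeta\le\tau)\le3\,\mathbb E_{\mathbb Q}\sum_{t<\tau}D_t.$$
The expected $\nu$-mass of $\{\theta:\zeta(\theta)\le\tau\}$ is therefore at most $0.12$. With probability at least $0.76$, this mass is at most $1/2$. Every other parameter has $L_s\ge1/4$ for all $s\le\tau$, so on this event $\min_{s\le\tau}M_s\ge1/8$.

**Controlling $A_\tau$.** We have
$$(2-\sqrt{W_{t+1}})^2+J_{t+1}\le(2-\sqrt{W_t\ell_t})^2.$$
If $w=W_t\ell_t<1$, the right side exceeds the left by $2(1-\sqrt w)^2$. The other cases are immediate.

Apply (6) with $z=2$ and $w=W_t\le4$. Summing, and including $J_1=1$, yields
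$$\mathbb E_{\mathbb Q}\sum_{t\le\tau}J_t\le2+8\,\mathbb E_{\mathbb Q}\sum_{t<\tau}D_t.$$
Thus $\mathbb E_{\mathbb Q}A_\tau\le2.08$, and Markov's inequality gives $\mathbb Q(A_\tau>8)\le0.26$. Together, the two estimates give $\mathbb Q(\mathcal E)\ge1/2$. ∎

**Proof of Theorem 2 and the lower bound in Theorem 5.** Use $\lfloor S/2\rfloor\ge S/3$ blocks, each of length $\lfloor T/\lfloor S/2\rfloor\rfloor\ge T/S$. Run a fresh copy of the environment of Lemma 2 in each block, and keep the last parameter in any leftover rounds. This creates at most $S$ segments. The lemma applies to each block conditionally on the preceding ones.

For Gaussian rewards, take $Q_k=\mathcal N(\mathbb E_\nu\mu_k,1)$. Since
$$D(\mathcal N(x,1),\mathcal N(y,1))=1-e^{-(x-y)^2/8}\le(x-y)^2,$$
we may use $v_k=V_k(\nu)$. For general feedback, let $Q_k$ approach the infimum defining $\Phi_D$. Taking the supremum over $\nu$ and using monotonicity in $n$ finishes the proof. ∎

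### A.2 Oblivious environments

We first show that it is enough to verify an inequality like (2) at mean vectors that belong to the structure.

**Lemma 3.** *Suppose that for every $\theta^0$ there is a distribution $p$ with*
$$\sum_kp_k\Delta_k(\theta)\le b(\theta^0)+\gamma\sum_kp_k\big(\mu_k(\theta)-\mu_k(\theta^0)\big)^2\quad\text{for all }\theta.\tag{7}$$
*Then $(2b,(2K+1)\gamma)$ is feasible.*

*Proof.* Fix $\nu$, and let $y$ be its mean reward vector. With $0/0=0$, the quantity
$$\frac{b(\theta^0)}{\mathbb E_\nu b}+\frac1K\sum_k\frac{(\mu_k(\theta^0)-y_k)^2}{V_k(\nu)}$$
has mean at most 2 under $\theta^0\sim\nu$. Choose a support point where it is at most 2. At that point,
$$b(\theta^0)\le2\,\mathbb E_\nu b,\qquad\mathbb E_\nu\big(\mu_k(\theta)-\mu_k(\theta^0)\big)^2\le(2K+1)V_k(\nu)\quad\text{for all }k.$$
Average (7) over $\theta\sim\nu$. The required inequality then holds on average over $k\sim p$, and hence for some arm. ∎

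**Lemma 4 (One oblivious change).** *Fix $\theta^0$, an integer $n\ge1$ and $B>0$. Suppose that a player has $\mathbb E[\mathrm{Reg}(2n)]\le B$ on every sequence that equals $\theta^0$ before some round $s\le n$ and is constant from round $s$ onward. Then some $p$ satisfies (7) with*
$$\gamma=18000K^{5/2}(K+1)^3B,\qquad b(\theta^0)=\gamma/n.$$

*Proof.* For each $\theta$, inequality (7) defines a compact convex subset of the $(K-1)$-dimensional simplex. By Helly's theorem, it suffices to satisfy any $K$ of these inequalities, say those for $\theta^1,\dots,\theta^K$.

For $i=0,\dots,K$, write
$$\Delta_k^i=\Delta_k(\theta^i),\qquad d_k^i=\big(\mu_k(\theta^i)-\mu_k(\theta^0)\big)^2.$$
Given an arm sequence and a start $s\le n$, let $h_i(s)$ be the least $h$ with
$$\sum_{t=s}^{s+h-1}\big(1/n+d_{k_t}^i\big)\ge1.$$
Thus $h_i(s)\le n=h_0(s)$. Call $[s,s+h_i(s))$ the *$i$-window* of $s$, and let $X_i(s)$ be the sum of $\Delta^i_{k_t}$ over it.

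**Step 1: an arm sequence with many good starts.** Let $\mathbb P$ be the law under the constant sequence $\theta^0$. Let $\mathbb P'$ be the law when the parameter becomes $\theta^i$ in round $s$.

The variable $X_i(s)$ is determined before the last reward of its window is observed. Up to that point, the likelihood ratio is
$$L=\exp\Big(\sum_t(a_t\xi_t-a_t^2/2)\Big),$$
where the $a_t$ are the shifts in mean and $\sum_ta_t^2<1$. Hence $\mathbb E_{\mathbb P}[1/L]\le e$. The Cauchy–Schwarz and Markov inequalities give
$$\mathbb P(X_i(s)>x)^2\le e\,\mathbb P'(X_i(s)>x)\le eB/x.$$

Set $x=25(K+1)^2B$, and call $s$ *good* if $X_i(s)\le x$ for all $i$. Each start fails to be good with probability at most $1/3$. We may therefore fix an arm sequence with at least $2n/3$ good starts. The rest of the proof is deterministic.

**Step 2: a start with no early burst of regret.** Put $\Lambda=24(K+1)x$. We claim that some good start satisfies
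$$\frac1l\sum_{t=s}^{s+l-1}\Delta^i_{k_t}\le\frac{\Lambda}{h_i(s)}\quad\text{for all }i\text{ and all }1\le l\le h_i(s).\tag{8}$$

Fix $i$. The endpoint $s+h_i(s)$ is nondecreasing in $s$. Set $u_1=1$, and $u_{j+1}=u_j+h_i(u_j)$ as long as $u_j\le n$. Append $2n$ after the first term that exceeds $n$. Every start $s\in[u_j,u_{j+1})$ then satisfies
$$u_{j+1}\le s+h_i(s)\le u_{j+2}.$$
In particular, $h_i(s)\le u_{j+2}-u_j$. Moreover, the windows of all good starts in $[u_j,u_{j+1})$ are covered by those of the first and last such starts. Their union therefore carries $\Delta^i$-regret at most $2x$.

Working from the left, cover the good starts that violate (8) for this $i$ by disjoint violating intervals $[s,s+l)$. Each interval has length at most $h_i(s)/\Lambda$ times the regret it carries. Their total length is thus at most
$$\frac{2x}{\Lambda}\sum_j(u_{j+2}-u_j)\le\frac{8nx}{\Lambda}=\frac{n}{3(K+1)}.$$
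Summing over $i$ excludes at most $n/3$ good starts, which proves the claim.

Fix such an $s$. Write $h_i=h_i(s)$ and $a=k_s$. Taking $l=1$ in (8) gives
$$\Delta_a^i\le\Lambda/h_i\quad\text{for all }i.\tag{9}$$

**Step 3: selecting the exploratory arms.** For each $j\ge1$, some arm $k(j)$, occurring $m_j$ times in the $j$-window, satisfies
$$m_j\big(1/n+d^j_{k(j)}\big)\ge1/K.\tag{10}$$
Let $f_j=m_j/h_j\le1$. By (8),
$$f_j\Delta^i_{k(j)}\le\Lambda/h_i\quad\text{whenever }h_j\le h_i.\tag{11}$$

Call $j$ *active* if $d^j_{k(j)}>\max\{1/n,\,4d_a^j\}$. Consider an active $j$. By (9) and (11), arms $a$ and $k(j)$ have gaps at most $\Lambda/m_j$ under both $\theta^0$ and $\theta^j$. Their difference in mean therefore changes by at most $2\Lambda/m_j$ between these parameters, so
$$\tfrac12\sqrt{d^j_{k(j)}}\le\sqrt{d^j_{k(j)}}-\sqrt{d_a^j}\le2\Lambda/m_j.$$
Also, (10) gives $m_jd^j_{k(j)}\ge1/(2K)$. Combining the two inequalities,
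$$m_j\le32K\Lambda^2\le\Gamma^2,\qquad\text{where }\Gamma=6\sqrt K\,\Lambda.\tag{12}$$

Define $p$ by assigning mass $f_j/(2K)$ to $k(j)$ for each active $j$. Assign the remaining mass, which is at least $1/2$, to $a$. Let $I_i=\sum_kp_kd_k^i$.

By (10), $1/(Kh_i)$ is at most $1/n+2KI_i$ if $i$ is active, and at most $2/n+8I_i$ otherwise. In both cases,
$$1/h_i\le4K^2(1/n+I_i)\qquad(i\ge1).\tag{13}$$

**Step 4: the regret of $p$.** Fix $i\ge1$ and an active $j$, and write $k=k(j)$. We claim that
$$f_j\Delta_k^i\le\frac{2\Lambda+\Gamma}{h_i}+\frac\Gamma2\big(d_a^i+f_jd_k^i\big).\tag{14}$$
If $h_j\le h_i$, this follows from (11). Otherwise, use
$$\Delta_k^i\le\Delta_a^i+\Delta_k^0+\sqrt{d_a^i}+\sqrt{d_k^i}\le\Delta_a^i+\Delta_k^0+\frac1\Gamma+\frac\Gamma2\big(d_a^i+d_k^i\big).$$
After multiplying by $f_j$, the first term is at most $\Lambda/h_i$ by (9). The second is at most $\Lambda/n\le\Lambda/h_i$ by (11). The third is $m_j/(h_j\Gamma)\le\Gamma/h_i$ by (12). This proves (14).

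Summing (14) over the active indices, and using (9) and (13), we obtain
$$\sum_kp_k\Delta_k^i\le\frac{2\Lambda+\Gamma/2}{h_i}+\frac\Gamma2I_i\le5K^2\Gamma\,(1/n+I_i).$$
Since $5K^2\Gamma=\gamma$, this is (7) for $\theta^i$. ∎

**Proof of Theorem 3.** Apply Lemma 4 at every $\theta^0$, with any $B>\mathcal R^{\rm ob}(2n,2)$. Lemma 3 then gives $\Phi(n)\le(2K+1)\gamma$. Hence
$$\mathcal R^{\rm ob}(2n,2)\ge cK^{-7}\Phi(n).$$

Take $n=\lfloor T/S\rfloor$ and use $\lfloor S/2\rfloor$ blocks of length $2n$. Choose the parameter sequence one block at a time. Once the earlier blocks are fixed, their random history acts as internal randomization for a player in the next block. Therefore
$$\mathcal R^{\rm ob}(T,S)\ge\lfloor S/2\rfloor\,\mathcal R^{\rm ob}(2n,2).\tag{15}$$
Finally, $n\ge T/(2S)$ implies $\Phi(n)\ge\Phi(T/S)/2$. ∎

## B Proofs for the E2D-FS Algorithm

**Proof of Lemma 1.** Restrict $\theta$ to a finite set, and consider the matrix game with payoff
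$$\Delta_k(\theta)-b(\theta)-\gamma(\mu_k(\theta)-y_k)^2.$$
Since $\mathbb E_\nu(\mu_k-y_k)^2\ge V_k(\nu)$, every mixed strategy $\nu$ has a reply with nonpositive payoff. The minimax theorem gives a $p$ satisfying (2) on this finite set. Compactness of the simplex extends the conclusion to $\Theta$. ∎

**Proof of Theorem 1.** By (2), it suffices to show that
$$\mathbb E\sum_t\big(y_{t,k_t}-\mu_{k_t}(\theta_t)\big)^2\le9SH(n)+12T/n.$$

Put
$$e_t(g)=g_{k_t}-\mu_{k_t}(\theta_t),\qquad\lambda_t(g)=\exp\big(e_t(g)\xi_t/2-e_t(g)^2/4\big).$$
The update is $\tilde w=w_t\lambda_t/Z_t$, where $Z_t=\sum_gw_t(g)\lambda_t(g)$. Conditionally on everything before $\xi_t$,
$$\mathbb E\lambda_t(g)\le e^{-e_t(g)^2/8}\le1-e_t(g)^2/9,$$
because $|e_t(g)|\le1$. Using $-\log z\ge1-z$ and Jensen's inequality,
$$\mathbb E[-\log Z_t]\ge\tfrac19\,\mathbb E\big(y_{t,k_t}-\mu_{k_t}(\theta_t)\big)^2.\tag{16}$$

Let $\Pi$ be the law of the chain on $G$ that starts uniformly and is redrawn uniformly with probability $\rho$ at each step. Unrolling the updates gives
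$$\prod_tZ_t=\sum_{g_1,\dots,g_T}\Pi(g_1,\dots,g_T)\prod_t\lambda_t(g_t).$$
Keep only the path where $g_t$ is the cover point nearest to $\mu(\theta_t)$, with fixed tie-breaking. Its probability is at least $(\rho/|G|)^S(1-\rho)^T$. Along it, $e_t(g_t)^2\le1/n$ and $\mathbb E[e_t(g_t)\xi_t]=0$. Hence
$$\mathbb E\sum_t(-\log Z_t)\le SH(n)+\frac Tn+\frac T{4n}.$$
Combining this with (16) completes the proof. ∎

**Proof of the upper bound in Theorem 5.** Take $G=\Theta$, predict $Q_{t,k}=\sum_\theta w_t(\theta)P_k^\theta$, and compute $\tilde w$ by Bayes' rule. The proof of Lemma 1 applies with $D(P_k^\theta,Q_{t,k})$ in place of squared error.

In the preceding proof, let $\lambda_t(\theta)$ be the likelihood ratio of $\theta$ to $\theta_t$. Then
$$\mathbb E[-\log Z_t]=\mathbb E\,\mathrm{KL}\big(P_{k_t}^{\theta_t}\,\|\,Q_{t,k_t}\big)\ge2\,\mathbb E D\big(P_{k_t}^{\theta_t},Q_{t,k_t}\big).$$
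The true path bounds the sum of the left sides by $S\log((n+1)|\Theta|)+S$. The regret is therefore at most
$$S\Phi_D(n)\Big(\tfrac32+\tfrac12\log\big((n+1)|\Theta|\big)\Big),$$
which implies the stated bound. ∎

## C Proofs for the Rates and Examples

**Proof of Corollary 1.** The first claim follows the argument of [15]. Let $q_k=\nu(k^*(\theta)=k)$, with fixed tie-breaking. Then
$$\sum_kq_k\bar\Delta_k=\sum_k\mathbb E_\nu\big[\mathbf 1\{k^*=k\}(\mu_k-\mathbb E_\nu\mu_k)\big]\le\sqrt{K\sum_kq_kV_k}.$$
The right side is at most $\frac12\sqrt{Kn}\,\sum_kq_k(1/n+V_k)$, so $\Phi(n)\le\frac12\sqrt{Kn}$.

For the second claim we use two standard facts [19]. Sets defined by first-order formulas from semialgebraic sets are semialgebraic. A positive semialgebraic function on a half-line is asymptotic to a positive multiple of a rational power.

The ratios in (1) depend only on the $3K$ expectations of $\Delta_k$, $\mu_k$ and $\mu_k^2$. By Carathéodory's theorem, $\nu$ may be restricted to $3K+1$ atoms, so $\Phi$ is semialgebraic. It is positive because each arm is sub-optimal somewhere. Monotonicity and the first claim force its exponent into $[0,1/2]$. ∎

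**Proof of Proposition 1.** Fix $\theta^0$, with optimal arm $a$. Put mass $\eta$ on each other competitive arm, and the remaining mass, which is at least $\eta$, on $a$. Set $\gamma=1/(\eta\delta^2)$.

If $\theta$ differs from $\theta^0$ on a competitive arm, the last term of (7) is at least 1. Otherwise $a$ is also optimal at $\theta$, and the regret of $p$ is at most $\eta(C(\theta^0)-1)$. By Lemma 3, the pair
$$\big(2\eta(C-1),\ (2K+1)/(\eta\delta^2)\big)$$
is feasible. Theorem 1 with $n=T$ gives the first claim.

*The case $C(\theta^0)>1$ for some $\theta^0$.* Choose $\theta^1$ with $\mu_a(\theta^1)=\mu_a(\theta^0)$ and $\Delta_a(\theta^1)>0$. Let $\nu$ put mass $1/(2\sqrt n)$ on $\theta^1$ and the rest on $\theta^0$. The ratio in (1) equals $\sqrt n\,\Delta_a(\theta^1)/2$ for arm $a$, and is at least $\sqrt n\,\Delta_k(\theta^0)/3$ for every other arm. Hence $\Phi(n)\asymp\sqrt n$.

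*The case $C\equiv1$.* The feasible pair above shows that $\Phi$ is bounded, so Theorem 4 gives the upper bound.

For the lower bound, take $\theta^0,\theta^1$ with different optimal arms, and a large horizon $N$. Let $m=\lfloor\frac14\log N\rfloor$. Suppose that the regret under constant $\theta^0$ is at most $\sqrt N$. Then some window of length $m$ contains a pull other than $a$ with probability $O(m/\sqrt N)$.

Change to $\theta^1$ at the start of this window. The likelihood ratio over the window has second moment at most $e^m\le N^{1/4}$. By Cauchy–Schwarz, the probability of such a pull remains $o(1)$, so the regret is at least $(1-o(1))m\Delta_a(\theta^1)$.

Thus $\mathcal R^{\rm ob}(N,2)=\Omega(\log N)$, and (15) applies when $T/S$ is large. Theorem 3 covers bounded $T/S$. ∎

**Proof of Proposition 2.** Let $x=n^{-1/(r+1)}$. Let $m$ and $v$ be the mean and variance of $\theta$ under $\nu$. Both reward functions increase with slope at least 1, so $V_1,V_2\ge v$.

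If $m\ge x$, then $\Delta_1(\theta)=(-\theta)_+\le(\theta-m)^2/x$. Hence $\bar\Delta_1\le v/x$.

If $m<x$, then $\Delta_2(\theta)=\theta_+^r\le(2x)^r+2(\theta-m)^2/x$. Since $x^r=1/(nx)$, this gives $\bar\Delta_2\le2^r(1/n+v)/x$. In either case, $\Phi(n)\le2^r/x$.

Conversely, for large $n$, put mass $q=x^{r-1}\le1/2$ on $-x$ and the rest on $x$. Both mean gaps are at least $x^r/2$, and both variances are at most $16qx^2=16/n$. Therefore $\Phi(n)\ge1/(34x)$.

For the stationary claim, pull Arm 1 in round $t+1$ exactly when the average of all past rewards exceeds $1/2+2\sqrt{\log(t+1)/t}$. If $\theta\le0$, this has probability at most $(t+1)^{-2}$. If $\theta>0$, both means are at least $1/2+\theta$, so Gaussian tails give $O(\theta^{-2}\log(1/\theta))$ expected pulls of Arm 2. Each costs $\theta^r$, and the product is uniformly bounded for $r>2$. ∎

**Proof of Theorem 6.** We use the second-moment method of signal detection [20]. Let
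$$\beta=\frac{2r+1}{2r(r+2)}<\frac12,\qquad x=T^{-\beta},\qquad m=\Big\lfloor\frac1{16x^2}\Big\rfloor,\qquad s=\big\lfloor\sqrt{T/m}\big\rfloor.$$
Split the first $s^2m$ rounds into $s$ groups of $s$ blocks, each block of length $m$. Let $\mathbb E_0$ denote expectation under the constant parameter $x$.

An alternative $u$ selects one block from each group. It uses $-x$ in the selected blocks and $x$ elsewhere, so it has at most $2s+1$ segments. Let $L_u$ be its likelihood ratio. Each mean shifts by at most $4x$, and $16x^2m\le1$. The Gaussian exponential martingale therefore gives
$$\mathbb E_0[L_uL_{u'}]\le e^{|u\cap u'|}.$$
Let $L^{(j)}$ be the average of $L_u$ over alternatives containing block $j$. Then
$$\mathbb E_0[(L^{(j)})^2]\le e\Big(1+\frac{e-1}s\Big)^{s-1}\le e^e<16.$$

Let $Y_j\le m$ count the pulls of Arm 2 in block $j$, and put $Y=\sum_j\mathbb E_0Y_j$. Under a uniformly random alternative, the expected number of pulls of Arm 2 in selected blocks is
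$$\frac1s\sum_j\mathbb E_0[L^{(j)}Y_j]\le\frac4s\sum_j\sqrt{m\,\mathbb E_0Y_j}\le4\sqrt{mY}.$$

If $Y>s^2m/64$, the regret under the constant parameter is $\Omega(x^rT)$. We take $S=2$, and the ratio to $S^{1-\alpha}T^\alpha$ is $\Omega(T^{1-r\beta-\alpha})$.

Otherwise, some alternative has at least $sm/2$ expected pulls of Arm 1 in its selected blocks. Its regret is at least $xsm/2=\Omega(\sqrt T)$. We take $S=2s+1\asymp x\sqrt T$, and the ratio is $\Omega(T^{\beta(1-\alpha)-\alpha/2})$.

By the choice of $\beta$, both exponents equal $\kappa$. ∎

**The example in Remark 1.** Let $K\ge4$, $\Theta=\{1,\dots,K\}$ and $\mu_k(\theta)=\mathbf 1\{k\ne\theta\}$. The uniform distribution gives $\Phi(K)\ge1/2$.

Take $T=2K$ and $m=\lceil32\log T\rceil$. The player holds a uniformly random arm. She redraws it whenever it has been held for at least $m$ rounds and its last $m$ rewards average below $1/2$.

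With probability at least $1-2T^{-3}$, every average of $m$ consecutive noises lies in $(-1/2,1/2)$. This event is independent of the draws. A fixed two-segment sequence makes at most two arms bad. On this event, each draw of one of those arms costs at most $m$, and any other arm is kept forever at no cost. The expected number of bad draws is at most $2/(K-2)$. The regret is therefore $O((\log K)/K)$. ∎
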